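# A Level Method with Approximate Projections of Arbitrary Relative Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Richtárik's approximate level method minimizes an $L$-Lipschitz convex function over a compact convex set of diameter $D$ to accuracy $\varepsilon$ in $O(L^2D^2/\varepsilon^2)$ iterations, provided that its projections have relative accuracy $\rho$ of order $(\varepsilon/LD)^4$. We modify the method by working in phases and projecting a power-law average of earlier iterates. The same iteration bound then holds for $\rho$ of order $1/\ln^2(LD/\varepsilon)$. For every fixed, known $\rho\ge0$, the new method needs $O((LD/\varepsilon)^p)$ iterations in any dimension, where $p=\pi/\operatorname{arccot}\sqrt\rho$. Both the exponent and the logarithmic threshold are optimal, uniformly in the dimension, among deterministic methods that access the feasible set only through membership tests and the two subproblems of the level method, and evaluate the objective only at feasible points.

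**Keywords** Level method · Approximate projections · Nonsmooth convex minimization · Fractional differences · Lower complexity bounds

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the problem
$$f^*:=\min_{x\in Q}f(x),\tag{1}$$
where $f$ is convex and $Q\subset\mathbb R^n$ is compact and convex, with diameter at most $D$. At a feasible point $x$, an oracle returns $f(x)$ and a subgradient $f'(x)$ of norm at most $L$. The answers at $x_0,\dots,x_k$ define the *model*
$$\hat f_k(x):=\max_{0\le i\le k}\{f(x_i)+\langle f'(x_i),x-x_i\rangle\}\le f(x),\tag{2}$$
whose affine pieces are called *cuts*.

Kelley's method [1] moves to a minimizer of the model. The *level method* of Lemaréchal, Nemirovskii and Nesterov [2] uses the minimal value only to select a level, and projects $x_k$ onto the corresponding level set of the model. It finds an $\varepsilon$-minimizer in $4L^2D^2/\varepsilon^2$ iterations, and this order cannot be improved uniformly in the dimension [3].

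Richtárik [4] showed that both subproblems may be solved approximately. He minimizes the model up to a fraction $\gamma\in[0,1)$ of the current gap, and computes projections up to a factor $1+\rho$ in squared distance. For a level parameter $\alpha\in(0,1)$ and a number $\beta>1$, put
$$M:=\frac{\beta}{\beta-1}\cdot\frac{1}{\alpha(2-\alpha)(1-\alpha)^2}\cdot\frac{L^2D^2}{(1-\gamma)^2\varepsilon^2}.\tag{3}$$
His main result [4, Theorem 4.1] states that $M/(1-\gamma)^2$ iterations suffice when
$$\rho=\frac{\omega^2}{2\omega+1},\qquad \omega=\frac{(1-\alpha)^2(1-\gamma)^4\varepsilon^2}{\beta L^2D^2}.\tag{4}$$

Other work on level methods treats inexact oracles for $f$ [5] and adaptation to smoothness [6]. The recent methods of [7, 8], designed for non-Euclidean problems, select other points of the level sets and allow sufficiently small errors in computing them. We know of no earlier dimension-free bound for a level method whose projections are only guaranteed to have a fixed relative accuracy in the sense of [4].

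**Contribution.** We keep the two subproblems and the two notions of approximation used in [4]. The main change is in the point that is projected. We prove the following.

1. The new method stops within $M$ iterations whenever $\rho\le(4\beta\ln(4M+4))^{-2}$. Thus the fourth power of $\varepsilon$ in (4) is replaced by an inverse squared logarithm, and the dependence on $\gamma$ improves from $(1-\gamma)^{-4}$ to $(1-\gamma)^{-2}$ (Theorem 4.1).

2. For *every* fixed $\rho\ge0$, and fixed $\alpha$ and $\gamma$, it stops within $O((LD/\varepsilon)^p)$ iterations, where
$$p:=\frac{\pi}{\pi/2-\arctan\sqrt\rho}.\tag{5}$$
The method uses the value of $\rho$, but not $L$ or $D$ (Theorem 4.1).

3. In the deterministic black-box model of Section 5.2, the best dimension-free oracle complexity for fixed $\rho$ is $\Theta((LD/\varepsilon)^p)$. In that model, the order $L^2D^2/\varepsilon^2$ is attainable if and only if $\rho=O(1/\ln^2(LD/\varepsilon))$ (Corollary 5.1).

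4. Some change of the algorithm is necessary. For fixed $\alpha$ and $\gamma$, the method of [4] itself tolerates $\rho$ of order $(\varepsilon/LD)^2$, and has no dimension-free bound beyond that order (Proposition 5.1).

Several ingredients are borrowed. Phases with nested level sets are standard [6, 9], and the movement of points chosen from such sets is also the object studied in [7]. Our weights are those of fractional differencing [10]. Summing pointwise quadratic inequalities and passing to the frequency domain is the multiplier technique of control theory [11]. For bases of uniformly convex spaces, Gurarii and Gurarii [12] showed that a bounded basis constant forces power-type estimates; Theorem 3.1 is a result in the same spirit for nested convex sets. The lower bound combines a variant of Babenko's weighted trigonometric system [13], the Helson–Szegő argument for the angle between past and future [14], and a resisting oracle [3].

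**Contents.** Section 2 states the method. Section 3 proves an inequality for sequences of approximate projections, from which Section 4 derives the iteration bounds. Section 5 contains the lower bounds.

**Notation.** Norms and inner products on $\mathbb R^n$ are Euclidean. With $\rho\ge0$ we associate
$$\theta:=\arctan\sqrt\rho,\qquad \kappa:=\sqrt{1+\rho},\qquad c:=\sin\theta,\qquad b:=\frac{2\theta}{\pi},\qquad a:=\frac{1-b}{2}.$$
Then $0\le b<1$, $0<a=1/p\le\frac12$, $c=\cos\pi a$, and $1-c^2=\cos^2\theta=\kappa^{-2}$.

For a point $z=\mathrm e^{\mathrm i\vartheta}$ of the unit circle, $0<\vartheta<2\pi$, we write $1-z=r\mathrm e^{\mathrm i\psi}$ with $\psi=(\vartheta-\pi)/2$. Thus
$$|\psi|<\pi/2,\qquad r=2\sin(\vartheta/2)=2\cos\psi,\qquad z=-\mathrm e^{2\mathrm i\psi}.\tag{6}$$
Powers of $1-z$ are principal values. An integral without limits is taken with respect to normalized arc length on the circle.

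## 2 Averaged Level Method

Define the record value and the gap by
$$f_k^*:=\min_{0\le i\le k}f(x_i),\qquad \delta_k:=f_k^*-\min_{x\in Q}\hat f_k(x).$$
Both are nonincreasing in $k$, and $f_k^*-f^*\le\delta_k$.

### 2.1 Minimizing the Model

As in [4], we fix $\gamma\in[0,1)$ and accept any $x_k^*\in Q$ whose model value is within $\gamma\delta_k$ of the minimum. The computed gap $\tilde\delta_k:=f_k^*-\hat f_k(x_k^*)$ then satisfies
$$(1-\gamma)\delta_k\le\tilde\delta_k\le\delta_k.\tag{7}$$
In particular, $\tilde\delta_k\le(1-\gamma)\varepsilon$ implies $f_k^*-f^*\le\varepsilon$.

### 2.2 Projection Subproblem

**Definition 2.1** ([4]) *A point $y$ of a convex set $C$ is a $\rho$-approximate projection of $u$ onto $C$ if*
$$\|u-y\|^2\le(1+\rho)\operatorname{dist}^2(u,C).\tag{8}$$

We allow $u\in C$, in which case $y=u$.

The points to be projected are formed with the positive decreasing weights
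$$\tau_0:=1,\qquad \tau_j:=\Big(1-\frac aj\Big)\tau_{j-1}\quad(j\ge1),$$
which are the Taylor coefficients of $(1-z)^{a-1}$. For $t\ge1$ define the convex combination
$$U(y_0,\dots,y_{t-1}):=\tau_{t-1}y_0+\sum_{j=1}^{t-1}(\tau_{j-1}-\tau_j)\,y_{t-j}.$$
Comparing coefficients shows that, for any further point $y_t$,
$$y_t-U(y_0,\dots,y_{t-1})=\sum_{i=1}^t\tau_{t-i}(y_i-y_{i-1}).\tag{9}$$

### 2.3 The Algorithm

During a phase, the level stays at a fixed *depth* $\Delta$ below the record value.

> **Averaged Level Method**
>
> **(1) Input:** $x_0\in Q$ and $\varepsilon>0$.
>
> **(2) Parameters:** $0<\alpha<1$, $0\le\gamma<1$ and $\rho\ge0$. Set $\Delta:=+\infty$.
>
> **(3) For $k\ge0$:**
>
> (a) Call the oracle at $x_k$, and compute $f_k^*$, $x_k^*$ and $\tilde\delta_k$.
>
> (b) If $\tilde\delta_k\le(1-\gamma)\varepsilon$, stop and return the best iterate.
>
> (c) If $\tilde\delta_k<\Delta$, start a new phase: set $\Delta:=(1-\alpha)\tilde\delta_k$ and $k_0:=k$.
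>
> (d) Let $x_{k+1}$ be a $\rho$-approximate projection of $U(x_{k_0},\dots,x_k)$ onto
> $$C_k:=\{x\in Q:\ \hat f_k(x)\le f_k^*-\Delta\}.$$

In step (d) we have $\Delta\le\tilde\delta_k$, so $C_k$ contains $x_k^*$ and is nonempty. Forming the average takes $O(n(k-k_0+1))$ operations, which is at most the order of one evaluation of the model. We count an iteration each time step (d) is executed. A run of $N$ iterations therefore makes $N+1$ oracle calls.

## 3 An Inequality for Successive Approximate Projections

The usual analysis shows that each projection brings the iterate closer to a common point of the level sets. For fixed $\rho>0$ this can fail at every step (see Section 5.1), so we estimate a whole phase at once. For vectors $P$ and $F$, put
$$S(P,F):=2\langle P,F\rangle+c\|P\|^2+c\|F\|^2.$$

**Lemma 3.1** *If $y$ is a $\rho$-approximate projection of $u$ onto a convex set $C$, then $S(y-u,w-y)\ge0$ for every $w\in C$.*

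*Proof* For $\rho=0$ this is the optimality condition for the projection. Let $\rho>0$, $P=y-u$ and $F=w-y$. Since $y+cF\in C$, inequality (8) gives
$$(1-c^2)\|P\|^2\le\|P+cF\|^2.$$
Expand the right-hand side and divide by $c$. □

The next lemma gives an inequality in the opposite direction for the increments of a closed polygon.

**Lemma 3.2** *Let $(d_i)_{i\in\mathbb Z}$ be a finitely supported sequence in $\mathbb R^n$ with $\sum_i d_i=0$. Put*
$$P_t:=\sum_{i\le t}\tau_{t-i}d_i,\qquad G_t:=\sum_{i>t}\tau_{i-t-1}d_i.$$
*These two sequences are square summable, and with $\mu:=(1-c)2^{-b}$,*
$$\sum_{t\in\mathbb Z}S(P_t,G_t)\le-\mu\sum_i\|d_i\|^2.\tag{10}$$

*Proof* We may treat each coordinate separately, so let $n=1$ and $d(z):=\sum_i d_iz^i$. The function $(1-z)^{a-1}$ belongs to the Hardy space $H^1$, so its Fourier coefficients are its Taylor coefficients. Hence $(P_t)$ and $(G_t)$ are the Fourier coefficients of
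$$P(z)=(1-z)^{a-1}d(z),\qquad G(z)=\bar z(1-\bar z)^{a-1}d(z).$$
Both functions are bounded, because $d(1)=0$. By (6),
$$|P|^2=|G|^2=r^{2a-2}|d|^2,\qquad P\overline G=z(1-z)^{2a-2}|d|^2=-r^{2a-2}\mathrm e^{2\mathrm ia\psi}|d|^2.$$
Parseval's identity now gives
$$\sum_tS(P_t,G_t)=-\int2r^{2a-2}(\cos2a\psi-c)\,|d|^2.\tag{11}$$

The ratio $\sin(a\psi)/\sin(\psi/2)$ is nondecreasing on $(0,\pi/2]$. Indeed, its logarithmic derivative is $a\cot a\psi-\frac12\cot\frac\psi2$, which is nonnegative because $x\cot x$ decreases and $a\le\frac12$. The square of this ratio is $(1-\cos2a\psi)/(1-\cos\psi)$, which equals $1-c$ at $\psi=\pi/2$. Consequently, for $|\psi|\le\pi/2$,
$$\cos2a\psi-c\ge(1-c)\cos\psi=(1-c)\,r/2.$$
The factor multiplying $|d|^2$ in the integral in (11) is therefore at least $(1-c)r^{-b}\ge\mu$. A second use of Parseval's identity proves (10). □

**Theorem 3.1 (Movement Inequality)** *Let $y_0,\dots,y_m$, $m\ge1$, lie in a set of diameter at most $D$. Suppose that, for each $t=1,\dots,m$, the point $y_t$ is a $\rho$-approximate projection of $U(y_0,\dots,y_{t-1})$ onto a convex set containing $y_t,\dots,y_m$. Then*
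$$\sum_{t=1}^m\|y_t-y_{t-1}\|^2\le25\kappa^2m^bD^2.\tag{12}$$
*If $\eta:=\sqrt\rho\,\ln(4m)<\frac14$, then also*
$$\sum_{t=1}^m\|y_t-y_{t-1}\|^2\le\frac{D^2}{1-4\eta}.\tag{13}$$

*Proof* *Step 1: closing the polygon.* Let $s:=y_m-y_0$. Put $d_i:=y_i-y_{i-1}$ for $1\le i\le m$, put $d_{m+1}:=-s$, and let all other $d_i$ vanish. Define $P_t$ and $G_t$ as in Lemma 3.2. For $1\le t\le m$ we have
$$G_t=F_t-\tau_{m-t}s,\qquad\text{where}\quad F_t:=\sum_{i=t+1}^m\tau_{i-t-1}d_i.$$

By (9), $P_t=y_t-U(y_0,\dots,y_{t-1})$. The same identity, applied to the reversed sequence, gives $F_t=U(y_m,y_{m-1},\dots,y_{t+1})-y_t$ for $t<m$. Also $F_m=0$. Thus $y_t+F_t$ is a convex combination of $y_t,\dots,y_m$, and Lemma 3.1 yields
$$S(P_t,F_t)\ge0,\qquad 1\le t\le m.\tag{14}$$
Substituting $G_t=F_t-\tau_{m-t}s$, we obtain
$$S(P_t,G_t)\ge-2\tau_{m-t}\langle P_t+cF_t,s\rangle+c\,\tau_{m-t}^2\|s\|^2,\qquad 1\le t\le m.$$
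The other terms of the sum in (10) are nonnegative, since $P_t=0$ for $t\le0$ and $G_t=0$ for $t>m$. Lemma 3.2 therefore gives
$$\mu\sum_{i=1}^m\|d_i\|^2\le\big(2\langle A,s\rangle-\mu\|s\|^2\big)+c\big(2\langle B,s\rangle-T\|s\|^2\big),\tag{15}$$
where
$$A:=\sum_{t=1}^m\tau_{m-t}P_t,\qquad B:=\sum_{t=1}^m\tau_{m-t}F_t,\qquad T:=\sum_{j=0}^{m-1}\tau_j^2.$$

*Step 2: bounding $A$ and $B$.* Changing the order of summation gives $A=\sum_{i=1}^mA_id_i$ and $B=\sum_{i=1}^mB_id_i$, with
$$A_i=\sum_{j=0}^{m-i}\tau_j\tau_{m-i-j}=\prod_{j=1}^{m-i}\Big(1+\frac bj\Big),\qquad B_i=\sum_{j=0}^{i-2}\tau_j\tau_{j+m-i+1}.$$
The product formula holds because $A_i$ is the coefficient of $z^{m-i}$ in $(1-z)^{2a-2}=(1-z)^{-1-b}$. The numbers $A_i$ are nonincreasing in $i$. Since the weights $\tau_j$ decrease, the numbers $B_i$ are nondecreasing and lie in $[0,T]$.

For any monotone sequence $\lambda_1,\dots,\lambda_m$ in $[0,\Lambda]$, summation by parts writes $\sum_i\lambda_id_i$ as a nonnegative combination of differences $y_j-y_l$ with total weight at most $\Lambda$. Hence $\|A\|\le A_1D$ and $\|B\|\le TD$.

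Because $\|s\|\le D$ and $A_1\ge1\ge\mu$, the first bracket in (15) is at most $(2A_1-\mu)D^2$. The second is at most $TD^2$. Therefore
$$\sum_{i=1}^m\|d_i\|^2\le\Phi D^2,\qquad \Phi:=\frac{2^b(2A_1+cT)}{1-c}-1.\tag{16}$$

*Step 3: bounding $\Phi$.* From $\ln(j+1)\le\sum_{i=1}^j1/i\le\ln(2j+1)$ we get
$$A_1\le(2m)^b,\qquad\tau_j\le(j+1)^{-a},\qquad T\le\sum_{j=1}^mj^{b-1}.$$
If $b>0$, then $T\le m^b/b$ and $c\le\pi b/2$, so $cT\le\frac\pi2m^b$. The last inequality also holds if $b=0$. Since $1/(1-c)=(1+c)\kappa^2\le2\kappa^2$, we conclude that
$$\Phi\le4\kappa^2\big(4+\tfrac\pi2\big)m^b\le25\kappa^2m^b.$$
This proves (12).

For (13), use $T\le(2m)^b\ln(4m)$, $b\le\frac2\pi\sqrt\rho$ and $c\le\sqrt\rho\le\eta/\ln4$. These give
$$\Phi+1\le\frac{\mathrm e^{2\eta/\pi}(2+\eta)}{1-\eta/\ln4}\le\frac{2}{(1-2\eta/\pi)(1-\eta/2)(1-\eta/\ln4)}\le\frac2{1-2\eta},$$
because $\frac2\pi+\frac12+\frac1{\ln4}<2$. Thus $\Phi\le(1+2\eta)/(1-2\eta)\le1/(1-4\eta)$. □

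## 4 Iteration Complexity Analysis

We first check that Theorem 3.1 applies to a phase and that every step is long. The second fact is the standard estimate used in [4, Lemma 4.2].

**Lemma 4.1** *Consider the first $m$ iterations of a phase with depth $\Delta$ and initial index $k_0$. The points $y_t:=x_{k_0+t}$, $0\le t\le m$, satisfy the assumptions of Theorem 3.1, and $\|y_t-y_{t-1}\|\ge\Delta/L$ for $1\le t\le m$.*

*Proof* The model is nondecreasing in $k$ and the record value is nonincreasing. Hence the sets $C_k$ are nested within a phase, and $C_{k_0+t-1}$ contains $y_t,\dots,y_m$. All iterates lie in $Q$. Finally, $x_{k+1}\in C_k$ implies
$$f(x_k)-L\|x_{k+1}-x_k\|\le\hat f_k(x_{k+1})\le f_k^*-\Delta\le f(x_k)-\Delta.\qquad\square$$

**Theorem 4.1 (Iteration Complexity)** *Let $\varepsilon>0$, $0<\alpha<1$, $0\le\gamma<1$ and $\rho\ge0$. The Averaged Level Method stops and returns an $\varepsilon$-minimizer of (1). Its number of iterations $N$ satisfies the following bounds.*

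*(i) With $p$ given by (5),*
$$N\le\frac1{1-(1-\alpha)^p}\left(\frac{5\sqrt{1+\rho}\;LD}{(1-\alpha)(1-\gamma)\varepsilon}\right)^{p}.\tag{17}$$

*(ii) Let $\beta>1$ and let $M$ be given by (3). Then $N\le M$, provided that*
$$\rho\le\frac1{16\beta^2\ln^2(4M+4)}.\tag{18}$$

*Proof* By (7), the output is an $\varepsilon$-minimizer whenever the method stops.

Suppose that at least $N'\ge1$ iterations are performed. Divide the first $N'$ of them into phases, the last of which may be incomplete. Number the phases backwards by $j=0,1,\dots$, and let $m_j$ and $\Delta_j$ be their lengths and depths. By steps (b) and (c), every depth exceeds $(1-\alpha)(1-\gamma)\varepsilon$, and every new depth is less than $1-\alpha$ times the preceding one. Hence
$$\Delta_j>(1-\alpha)^{1-j}(1-\gamma)\varepsilon.\tag{19}$$

(i) Lemma 4.1 and (12) give $m_j\Delta_j^2/L^2\le25\kappa^2m_j^bD^2$. Since $1-b=2/p$, this means that
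$$m_j\le(5\kappa LD/\Delta_j)^p.$$
Insert (19) and sum the geometric series. This bounds $N'$ by the right-hand side of (17), which proves both termination and (17).

(ii) Suppose that $N'=\lfloor M\rfloor+1$ iterations are performed. Then $m_j\le M+1$, so (18) implies $4\sqrt\rho\ln(4m_j)\le1/\beta$. Lemma 4.1, (13) and (19) give
$$N'=\sum_jm_j\le\frac\beta{\beta-1}\sum_j\frac{L^2D^2}{\Delta_j^2}\le\frac\beta{\beta-1}\cdot\frac{L^2D^2}{(1-\alpha)^2(1-\gamma)^2\varepsilon^2}\sum_{j=0}^\infty(1-\alpha)^{2j}=M.$$
This contradicts $N'>M$. □

For $\rho=\gamma=0$ and $\alpha=1-1/\sqrt2$, letting $\beta\to\infty$ in (ii) recovers the classical bound $4L^2D^2/\varepsilon^2$. Table 1 lists some values of the exponent $p$. Table 2 compares the accuracies under which the two theorems give the same iteration bound.

| $\rho$ | $0$ | $10^{-4}$ | $10^{-2}$ | $10^{-1}$ | $1/3$ | $1$ | $3$ |
|---|---|---|---|---|---|---|---|
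| $p$ | $2$ | $2.01$ | $2.14$ | $2.48$ | $3$ | $4$ | $6$ |

**Table 1** The exponent (5), rounded.

| $\varepsilon/(LD)$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|
| $\rho$ from (4) | $6\cdot10^{-10}$ | $6\cdot10^{-18}$ | $6\cdot10^{-26}$ |
| $\rho$ from (18) | $9.7\cdot10^{-5}$ | $3.2\cdot10^{-5}$ | $1.6\cdot10^{-5}$ |

**Table 2** Accuracies that guarantee at most $8L^2D^2/\varepsilon^2$ iterations, for $\beta=2$, $\gamma=0$ and $\alpha=1-1/\sqrt2$.

**Remark 4.1** The averaged point may be very close to $C_k$, and then (8) demands a small absolute error. For $\rho>0$ this demand can be relaxed. Add $\sigma:=c\Delta^2/(8L^2)$ to the right-hand side of (8). The proof of Lemma 3.1 then gives $S(P_t,F_t)\ge-\sigma/(c\kappa^2)$ in place of (14). The right-hand side of (16) grows by $m\sigma/(\mu c\kappa^2)$, which is at most $m\Delta^2/(2L^2)$ because $\mu\kappa^2\ge\frac14$. Thus Theorem 4.1 remains valid with $L$ replaced by $\sqrt2L$.

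## 5 Limits on the Accuracy of the Subproblems

### 5.1 Projecting the Last Iterate

The method of [4] has the same steps (a) and (b) as ours. It takes $x_{k+1}$ to be a $\rho$-approximate projection of $x_k$ onto
$$\mathcal L_k:=\{x\in Q:\ \hat f_k(x)\le f_k^*-(1-\alpha)\tilde\delta_k\}.$$
The following result determines the order of the accuracy that this rule needs.

**Proposition 5.1** *Consider the method of [4] with $0<\alpha<1$ and $0\le\gamma<1$.*

*(i) If $\beta>1$ and $\sqrt\rho\le(1-\alpha)(1-\gamma)\varepsilon/(2\beta LD)$, it stops within $M/(1-\gamma)^2$ iterations.*

*(ii) Let $0<\rho\le1$ and $\varepsilon\le\sqrt\rho\,LD/3$. For every $N$ there is an instance in $\mathbb R^{N+2}$, with constants $L$ and $D$, and a valid run on which $f_N^*-f^*>\varepsilon$.*

*Proof* (i) Consider an iteration $i$ at which the method does not stop. Let $q_i$ be the exact projection of $x_i$ onto $\mathcal L_i$, and let $s_i:=\|x_i-q_i\|$. As in Lemma 4.1,
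$$s_i\ge(1-\alpha)\tilde\delta_i/L\ge2\beta D\sqrt\rho.$$
For all $y\in\mathcal L_i$ we have $\|q_i-y\|^2\le\|x_i-y\|^2-s_i^2$. Taking $y=x_{i+1}$ shows that $\|x_{i+1}-q_i\|\le\sqrt\rho\,s_i$. Hence, for all $y\in\mathcal L_i$,
$$\|x_{i+1}-y\|^2\le\|q_i-y\|^2+2D\sqrt\rho\,s_i\le\|x_i-y\|^2-(1-1/\beta)s_i^2.\tag{20}$$

We now use the partition from [4]. Working backwards, split any finite initial sequence of iterations into maximal blocks of consecutive indices $i$ with $(1-\alpha)\tilde\delta_i\le\tilde\delta_l$, where $l$ is the last index of the block. For $i$ in such a block,
$$\hat f_i(x_l^*)\le f_l^*-\tilde\delta_l\le f_i^*-(1-\alpha)\tilde\delta_i,$$
so $x_l^*\in\mathcal L_i$. Moreover, $\tilde\delta_i\ge(1-\gamma)\tilde\delta_l$ by (7) and the monotonicity of $\delta_k$. Summing (20) with $y=x_l^*$ bounds the length of the block by
$$\frac\beta{\beta-1}\cdot\frac{L^2D^2}{(1-\alpha)^2(1-\gamma)^2\tilde\delta_l^2}.$$
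For block number $j=0,1,\dots$ from the end, maximality gives $\tilde\delta_l>(1-\gamma)\varepsilon(1-\alpha)^{-j}$. Summing over $j$ proves the claim.

(ii) By scaling $x$ and $f$, it suffices to construct an example for one pair $L,D$. Put $s:=\rho(1-\alpha)^2/(1+\alpha)^2\in(0,1)$ and $q:=(1-s)/(1+s)$. For an orthonormal basis $e_0,\dots,e_{N+1}$ and $0\le k\le N$, define
$$x_0:=e_0,\qquad x_{k+1}:=qx_k+\sqrt{1-q^2}\,e_{k+1},\qquad g_k:=x_k+\frac{\alpha-q}{\sqrt{1-q^2}}\,e_{k+1}.$$
Then $\langle x_j,x_k\rangle=q^{|j-k|}$. Also $\langle g_k,x_j\rangle$ equals $q^{k-j}$ for $j\le k$ and $\alpha q^{j-k-1}$ for $j>k$. Finally,
$$\|g_k\|^2=\frac{(1-\alpha)^2(1+q)+(1+\alpha)^2(1-q)}{2(1-q^2)}=\frac{\kappa^2(1-\alpha)^2}{2(1-q)}=:L^2.$$

Take $Q:=\operatorname{conv}\{0,x_0,\dots,x_{N+1}\}$, $D:=\sqrt2$ and $f(x):=\max_k\langle g_k,x\rangle$. For $k\le N$ we have $f(x_k)=1$, with subgradient $g_k$. The function $f$ and all the models have minimum $0$ over $Q$, attained at the origin. With exact model minimization, the level is therefore always $\alpha$, and $x_{k+1}\in\mathcal L_k$. Furthermore,
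$$\|x_{k+1}-x_k\|^2=2(1-q)=\kappa^2(1-\alpha)^2/L^2\le\kappa^2\operatorname{dist}^2(x_k,\mathcal L_k).$$
So each $x_{k+1}$ is a valid approximate projection.

Since $1-q\ge s$, we have $L^2D^2\le\kappa^2(1+\alpha)^2/\rho\le8/\rho$, and hence $\varepsilon<1$. The method does not stop, and $f_N^*-f^*=1>\varepsilon$. □

### 5.2 Arbitrary Deterministic Methods

An *admissible method* is deterministic and knows $n,L,D,\rho,\varepsilon$ and a feasible starting point, which we take to be $0$. It learns about $f$ and $Q$ only through the three requests below. Here a *model* means any maximum of finitely many convex combinations of the cuts received so far, so cuts may be dropped or aggregated.

- **Oracle call.** For any $x\in\mathbb R^n$, it receives $f(x)$ and $f'(x)$ if $x\in Q$. Otherwise it is told that $x\notin Q$.
- **Minimization.** For any model, it receives an exact minimizer over $Q$.
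- **Projection.** For any $u\in\mathbb R^n$, it receives a $\rho$-approximate projection of $u$ onto a set of its choice, either $Q$ or the intersection of $Q$ with any level set of any model. If that set is empty, it is told so.

The last two are called *subproblem requests*. The method must succeed for all valid answers. The restriction on access to $Q$ matters: with exact projections onto $Q$, the subgradient method needs only $O(L^2D^2/\varepsilon^2)$ steps.

The hard instances are built from the following vectors.

**Lemma 5.1** *For every $\rho\ge0$ and $m\ge1$ there are vectors $v_1,\dots,v_m,g_1,\dots,g_m$ in a real Hilbert space with these properties.*

*(a) $\langle g_j,v_i\rangle$ equals $1$ if $i=j$ and $0$ otherwise.*

*(b) $\|g_j\|^2\le8\kappa^2p^2$ for all $j$, and $\|v_i+\dots+v_j\|^2\le2\kappa p\,m^{2a}$ for all $i\le j$.*

*(c) For $0\le t\le m$, let $V_t:=\operatorname{span}\{v_i,g_i:i\le t\}$ and $W_t:=\operatorname{span}\{v_i:i>t\}$. Then $\|\xi\|\le\kappa\|\xi+\zeta\|$ for all $\xi\in V_t$ and $\zeta\in W_t$.*

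*Proof* Consider the bounded analytic function
$$h(z):=(1-z)^b\exp\big(-b(1-z)^a\big)$$
in the unit disc. On the circle, $h=|h|\mathrm e^{\mathrm i\varphi}$ with
$$|h|=r^b\exp(-br^a\cos a\psi),\qquad\varphi=b(\psi-r^a\sin a\psi).$$
Put $\nu:=ar^a/2$. We have $ar^a<1$, and $a|\psi|/2\le\sin(a|\psi|)\le a|\psi|$. Hence $|\varphi|\le(1-\nu)\theta$. By convexity of the tangent, $\tan|\varphi|\le(1-\nu)\tan\theta$. It follows that
$$c^2-\sin^2\varphi=\cos^2\theta\,\cos^2\varphi\,(\tan^2\theta-\tan^2\varphi)\ge c^2\nu/\kappa^2,$$
and therefore
$$(1+\nu/\kappa^2)\sin^2\varphi\le c^2.\tag{21}$$

Define the weight $w:=|h|/\cos\varphi$. Since $br^a\le(1-2a)2^a\le1$, it satisfies
$$r^b/\mathrm e\le w\le\kappa r^b,\qquad|1-\bar h/w|=|\sin\varphi|.\tag{22}$$
Regard the square integrable $\mathbb C^2$-valued functions on the circle as a real Hilbert space, using the real part of the usual inner product. Set
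$$v_j:=z^j\big(\sqrt w,\ 0\big),\qquad g_j:=z^j\Big(\frac1{\sqrt w},\ \frac\kappa{\sqrt{\nu w}}\Big).$$
Property (a) follows from the orthonormality of the powers of $z$.

For (b), use the symmetry $z\mapsto\bar z$ and the bounds $2\vartheta/\pi\le r\le\vartheta$ on $(0,\pi]$. First,
$$\|g_j\|^2\le\int\frac{2\kappa^2}{\nu w}\le\frac{4\mathrm e\kappa^2}a\int r^{a-1}\le\frac{4\mathrm e\kappa^2}{a}\cdot\frac{2^{a-1}}a\le8\kappa^2p^2.$$
Second, $|z^i+\dots+z^j|\le\min\{m,\pi/\vartheta\}$ on $(0,\pi]$, so
$$\|v_i+\dots+v_j\|^2\le\frac\kappa\pi\int_0^\infty\vartheta^b\min\{m,\pi/\vartheta\}^2\,d\vartheta=\frac{\pi^b}{1+b}\,\kappa p\,m^{2a}\le2\kappa p\,m^{2a}.$$

For (c), write
$$\xi=(\xi_1,\xi_2)=\Big(X\sqrt w+\frac Y{\sqrt w},\ \frac{\kappa Y}{\sqrt{\nu w}}\Big),\qquad\zeta=(\zeta_1,0)=(Z\sqrt w,0).$$
Here $X$ and $Y$ are polynomials of degree at most $t$, and the polynomial $Z$ contains only powers greater than $t$. Thus $\int Y\bar Z=0$. Since $h$ is bounded and analytic, also $\int\bar hX\bar Z=0$. Therefore
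$$\langle\xi,\zeta\rangle=\operatorname{Re}\int(w-\bar h)X\bar Z=\operatorname{Re}\int\Big(1-\frac{\bar h}w\Big)\Big(\xi_1-\frac{\sqrt\nu}\kappa\,\xi_2\Big)\bar\zeta_1.$$
By (21), (22) and the Cauchy–Schwarz inequality, $|\langle\xi,\zeta\rangle|\le c\|\xi\|\|\zeta\|$. Hence $\|\xi+\zeta\|^2\ge(1-c^2)\|\xi\|^2$, which is (c). □

**Theorem 5.1 (Lower Bound)** *Let $\rho\ge0$ and $L,D>0$. Let $m\ge1$, $K\ge0$ and $n\ge3m+K$ be integers. Suppose that an admissible method in $\mathbb R^n$ makes fewer than $m$ oracle calls and at most $K$ subproblem requests. Then there are an instance of (1) and valid answers for which its output $\bar x$ is infeasible or satisfies*
$$f(\bar x)-f^*\ge\lambda:=\frac{LD}{4(\kappa p)^{3/2}m^{1/p}}.$$

*Proof* *The instance.* Take the vectors of Lemma 5.1. Multiply each $v_i$ by $D/(\sqrt{2\kappa p}\,m^a)$ and divide each $g_j$ by the same number. Properties (a) and (c) are preserved, and now $\lambda\|g_j\|\le L$. The simplex
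$$Q_0:=\Big\{\sum_{i=1}^ms_iv_i:\ 1\ge s_1\ge\dots\ge s_m\ge0\Big\}$$
has vertices $v_1+\dots+v_t$, $0\le t\le m$, so its diameter is at most $D$.

For a linear isometry $J:V_m\to\mathbb R^n$, to be chosen, set
$$Q:=JQ_0,\qquad f(x):=\max_{1\le j\le m}\{-\lambda\langle Jg_j,x\rangle\}.$$
At a point of $Q$ with coordinates $s_1,\dots,s_m$, the $j$th linear function equals $-\lambda s_j$. Hence $f=-\lambda s_m$ on $Q$, and $f^*=-\lambda$.

*Choosing $J$.* We define $J$ during the run. After $t$ oracle calls it is defined on $V_t$. Whenever we extend it, we map the new orthogonal directions to vectors orthogonal to its existing range and to all points submitted by the method so far. There are at most $m+K$ submitted points, including the output, and $\dim V_m\le2m$. The assumption on $n$ therefore makes every extension possible.

Write a point submitted after $t$ oracle calls as $u=Ju'+u''$, where $u'\in V_t$ and $u''\perp JV_t$. The extension rule guarantees that $u''\perp JV_m$ for the final map $J$. We now give answers that are valid for every such completion of $J$.

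*Oracle calls.* The point $u$ is feasible exactly when $u''=0$ and $u'\in Q_0$. In that case write $u'=\sum_is_iv_i$. The vector $\sum_{i>t}s_iv_i$ lies in $V_t\cap W_t$, which is $\{0\}$ by (c). Thus, as $t<m$,
$$s_{t+1}=\dots=s_m=0\qquad\text{and}\qquad f(u)=0.\tag{23}$$
Extend $J$ to $V_{t+1}$. If $u$ is infeasible, report this. Otherwise return the value $0$ and the subgradient $-\lambda Jg_j$, where $j\le t+1$ is the first index with $s_j=0$. The resulting cut is $-\lambda\langle Jg_j,\cdot\rangle$. Consequently, after $t$ oracle calls, the value of any model on $Q$ depends only on $s_1,\dots,s_t$.

*Minimization.* Every model is at least $-\lambda$ on $Q$, and equals $-\lambda$ at $J(v_1+\dots+v_t)$. Return this point.

*Projection.* The requested set has the form $JC$, where the closed convex set $C\subset Q_0$ does not depend on the completion of $J$. If $C$ is empty, report this. Otherwise let $q=\sum_is_iv_i$ be the exact projection of $u'$ onto $C$, and put $q':=\sum_{i\le t}s_iv_i$. Truncation preserves membership in $Q_0$ and the values of all models, so $q'\in C$. We have $u'-q'\in V_t$ and $q'-q\in W_t$. Property (c) gives
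$$\|u-Jq'\|^2=\|u'-q'\|^2+\|u''\|^2\le\kappa^2\big(\|u'-q\|^2+\|u''\|^2\big)=(1+\rho)\operatorname{dist}^2(u,JC).$$
Return $Jq'$, which is already defined.

*The output.* The method submits $\bar x$ after $t<m$ oracle calls. Complete $J$ by the extension rule. If $\bar x$ is feasible, the argument for (23) gives $f(\bar x)=0=f^*+\lambda$. □

For fixed $L$ and $D$, let $\mathcal N(\varepsilon,\rho)$ be the least number of oracle calls with which an admissible method can guarantee a feasible $\varepsilon$-minimizer in every dimension. Its number of subproblem requests may be arbitrarily large, but must be bounded independently of the dimension.

**Corollary 5.1** *For all $\varepsilon>0$ and $\rho\ge0$,*
$$\left(\frac{LD}{4(\kappa p)^{3/2}\varepsilon}\right)^p-1\ \le\ \mathcal N(\varepsilon,\rho)\ \le\ \frac43\left(\frac{10\kappa LD}\varepsilon\right)^p+1.\tag{24}$$
*If $\rho=\rho(\varepsilon)$ and $\varepsilon\to0$, then $\mathcal N(\varepsilon,\rho)=O(L^2D^2/\varepsilon^2)$ if and only if $\rho=O(1/\ln^2(LD/\varepsilon))$.*

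*Proof* The lower bound follows from Theorem 5.1 with $m=\mathcal N+1$. The upper bound follows from (17) with $\alpha=\frac12$ and $\gamma=0$.

Put $R:=LD/\varepsilon$. For $\rho\le1$ we have $\frac12\sqrt\rho\le b\le\min\{\frac12,\frac2\pi\sqrt\rho\}$. Since $p-2=2b/(1-b)$, it follows that
$$\sqrt\rho\le p-2\le3\sqrt\rho,\qquad p\le4,\qquad 4(\kappa p)^{3/2}\le54.$$
If $\sqrt\rho\ln R$ is bounded, the upper bound in (24) is therefore $O(R^2)$.

Conversely, let $\rho':=\min\{\rho,1\}$. Answers that are valid for $\rho'$ are valid for $\rho$. So for $R\ge54$,
$$\mathcal N(\varepsilon,\rho)+1\ge\mathcal N(\varepsilon,\rho')+1\ge(R/54)^{2+\sqrt{\rho'}}.$$
If the left-hand side is $O(R^2)$, then $\sqrt{\rho'}=O(1/\ln R)$. In particular $\rho'=\rho$ for small $\varepsilon$, and the claim follows. □

## 6 Concluding Remarks

The accuracy that a level method needs in its projections depends on which point is projected. With the rule of [4], a dimension-free guarantee requires $\rho=O((\varepsilon/LD)^2)$. With the average of Section 2.2, every fixed $\rho$ gives a polynomial bound, and $\rho=O(1/\ln^2(LD/\varepsilon))$ preserves the classical order.

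The matching lower bound concerns deterministic methods, large dimension, and the access to $f$ and $Q$ described in Section 5.2. We have not treated randomized methods or adaptation to an unknown $\rho$, and we have not tested the method numerically.
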